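# HOW MANY TRADES CAN DIRECT BUYING AND SELLING TAKE AT A FIXED PRICE PREMIUM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the trading scheme of Deride, Jofré and Rockafellar, two agents exchange one good for money when some price beats the threshold of each by a premium $\delta$. Every trade gains at least a multiple of $\delta^2$, so a market with a fixed common premium comes to rest within $O(\delta^{-2})$ trades. We show that this count is attained by small and very regular markets. They have two goods besides money, all agents have the same symmetric Cobb-Douglas utility, and the initial allocation lies within Euclidean distance $1/2$ of giving everyone one unit of everything. If the order of trades is chosen suitably, $O(\log^3(1/\delta))$ agents make a constant multiple of $\delta^{-2}$ trades, however they negotiate their prices. For any fixed exponent below 2, $O(\log(1/\delta))$ agents are enough.

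Within this class of economies, logarithmically many agents are also necessary for any exponent above 1. The largest total quantity that $m$ agents can trade is $e^{\Theta(m)}$ when $m$ is large and $\delta\le e^{-m}$. It is only $O(m^{3/2})$ if a single good is traded. Halving the premium in stages from 1 reduces the number of trades to $O(m\log(1/\delta))$ in every order.

## 1 Introduction

Agents who make only mutually beneficial deals can never return to an earlier allocation. That does not say how long they can keep dealing. If the agents are few, their preferences are alike, and their holdings are already near an equilibrium, must the market soon fall quiet? Or can the same goods change hands an enormous number of times, to the advantage of both parties on every occasion?

These questions can be made precise in the model of Deride, Jofré and Rockafellar [5], which builds on work of Feldman [8] and Eckalbar [7]. Each agent has a money threshold for each good, derived from marginal utility, and demands a premium beyond it before selling or buying. When all goods are essential and the premiums have a common value $\delta$, Theorem 2 of [5] bounds the gain from a trade below by a multiple of $\delta^2$. It follows that $O(\delta^{-2})$ trades exhaust the opportunities at that premium, in whatever order they are taken. Convergence to an equilibrium is then obtained by lowering the premium toward zero. A remark in [5] suggests that it may be more realistic to leave the premium fixed, for instance at the smallest unit of currency. The count $O(\delta^{-2})$ is then the guarantee that the theory provides.

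There are good reasons to suspect that this count is wasteful. It would be accurate only if trades with the smallest permissible gains delivered a fixed share of all the gains. A few agents with substantial disagreements hardly seem able to arrange that. Axtell [1] has argued that decentralized exchange is computationally cheap. Moreover, trading near an equilibrium resembles a sequence of orthogonal projections onto finitely many subspaces. For such sequences in Euclidean space, Güntürk and Thao [10] proved that every positive power of the step lengths is summable. Bauschke and Tung [2] recently gave examples in which no power below 2 is summable, but these rely on angles tending to zero in infinite dimensions, or on convex sets with contact of infinite order.

Long negotiations are known in other settings. Dunne [6] constructed reallocations of indivisible resources that require exponentially many rational deals, using specially designed utilities on the subsets of resources. Chazelle [3, 4] showed that agents averaging their positions on a line can have total movement exponential in their number. His agents need not conserve any total, however, whereas traders must. In the economies studied here, conservation makes the movement polynomial when only one good is traded.

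We show that a second good changes the answer. Every agent will have the utility $(y_0y_1y_2)^{1/4}$ for a bundle $y$ of money and two goods. The whole initial allocation will lie within distance $1/2$ of the one giving everyone the bundle $(1,1,1)$. For this class the bound $C\delta^{-2}$ holds with an absolute constant $C$. We construct orders of trading that attain it, up to an absolute factor, with $O(\log^3(1/\delta))$ agents. For fixed $\alpha>0$, they produce $c\delta^{-2+\alpha}$ trades with $O(\log(1/\delta))$ agents. Only the order is chosen adversely. Quantities follow the rule of [5], and prices may be any that the rule allows.

We also prove that $m$ agents in this class can never make more than $C^m/\delta$ trades. The worst-case exponent of $1/\delta$ thus rises from 1 toward 2 in the range where $m$ is proportional to $\log(1/\delta)$. We know of no earlier lower bound of this kind for the scheme.

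Two ingredients are borrowed. One is counterflow heat exchange, in which two bodies cut into pieces nearly swap temperatures through pairwise contacts; see Mishchenko and Pshenichka [11] and Fritz and Rivera [9]. The other is the device of running a complete subprocess between consecutive steps, as in [3, 4]. The new step is to use the two goods to split a disagreement about prices into two smaller disagreements while spending almost none of the gains from trade. Repeated splitting carries those gains down to the scale of the premium.

Section 2 sets out the trading rule and the estimates that hold uniformly in the number of agents. Section 3 adapts counterflow exchange to buying and selling, and Section 4 uses it to build long runs. Section 5 shows that the logarithmic number of agents and the second good are both needed, and gives two ways of preventing long runs.

## 2 Thresholds, trades and gains

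The goods are indexed by $j=0,1,2$, and good 0 is money. Agent $i\in\{1,\dots,m\}$ holds a bundle $x_i=(x_{i0},x_{i1},x_{i2})$ with positive components. All agents have the utility $(y_0y_1y_2)^{1/4}$. It belongs to the Cobb-Douglas family of [5, Example 1] and meets the assumptions of the convergence theorem there. We measure gains with the equivalent utility $v$, and write $p$ for the vector of price thresholds:

$$v(y)=(y_0y_1y_2)^{1/3},\qquad p(y)=(y_0/y_1,\;y_0/y_2),\qquad p_{ij}=x_{i0}/x_{ij}.$$

Throughout, $\mathbf 1=(1,1,1)$, the norm $|\cdot|$ is Euclidean, and $\log$ is the natural logarithm. The letters $c$ and $C$ denote positive *absolute* constants that may change from line to line. The constants in $O(\cdot)$ are absolute too.

**The trading rule.** *Fix a premium $\delta>0$. A sale of good $j\in\{1,2\}$ by agent $i$ to agent $k$ is available if $p_{kj}-p_{ij}\ge2\delta$. A price $\pi$ is admissible for it if*

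$$p_{ij}+\delta\le\pi\le p_{kj}-\delta. \tag{2.1}$$

*The buyer then pays $\pi\xi$ for the quantity*

$$\xi=\frac1{2\pi}\min\{\,x_{ij}(\pi-p_{ij}),\;x_{kj}(p_{kj}-\pi)\,\}. \tag{2.2}$$

This is the rule in [5, (3.1)–(3.3)], since the two terms in (2.2) give the quantities that the seller and the buyer would most like to trade at the price $\pi$. We call $\tau=\min\{\pi-p_{ij},\,p_{kj}-\pi\}\ge\delta$ the *margin* of the trade.

It helps to picture a trade as a continuous transfer of $t\in[0,\xi]$ units. As $t$ grows, both utilities increase. The seller's threshold for good $j$ rises and the buyer's falls, and neither passes $\pi$.

**Standard economies.** *An economy as above is standard if its initial holdings satisfy*

$$\sum_{i=1}^m|x_i^0-\mathbf 1|^2\le\tfrac14. \tag{2.3}$$

A *run* is a sequence of trades starting from the initial holdings, and its *turnover* is the sum of their quantities. Let $N(m,\delta)$ and $V(m,\delta)$ be the suprema of the number of trades and of the turnover, over all runs at premium $\delta$ in standard economies with $m$ agents. A *schedule* selects the next available triple of seller, buyer and good in the light of the history so far. It has no say in the price.

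**Measuring the remaining gains.** For a positive price vector $w=(w_1,w_2)$, put

$$\varphi(y,w)=y_0+w_1y_1+w_2y_2-3(w_1w_2)^{1/3}v(y).$$

This is the cost of $y$ minus the least cost of an equally good bundle. Let $a_0,a_1,a_2$ be the cube roots of $y_0,\,w_1y_1,\,w_2y_2$. The usual factorization of $a_0^3+a_1^3+a_2^3-3a_0a_1a_2$ gives

$$\sqrt{\varphi(y,w)}=\sqrt{\tfrac12(a_0+a_1+a_2)}\;\big|(a_0-a_1,\;a_0-a_2,\;a_1-a_2)\big|.$$

Also $a_0^3-a_j^3=y_j(p_j(y)-w_j)$. On any fixed compact box of positive $(y,w)$ we therefore have

$$\sqrt\varphi\ \text{ is Lipschitz},\qquad c\,|p(y)-w|^2\le\varphi(y,w)\le C\,|p(y)-w|^2. \tag{2.4}$$

**Lemma 1** (estimates independent of the number of agents). *The following hold throughout every run in a standard economy, including the intermediate states of its trades.*

*(a) All holdings lie in a box $[1/\beta,\beta]^3$, where $\beta$ is absolute, and $\sum_i|x_i-\mathbf 1|^2\le C$.*

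*(b) During a trade, the values of $v$ for the seller and the buyer increase at rates at least $c(\pi-p_{ij})$ and $c(p_{kj}-\pi)$, where the thresholds are the current ones.*

*(c) A trade with margin $\tau$ has $c\tau\le\xi\le C\tau$ and raises $\sum_i v(x_i)$ by at least $c\tau^2$.*

*Moreover,*

$$N(m,\delta)\le C\delta^{-2},\qquad V(m,\delta)\le C\delta^{-1},\qquad N(m,\delta)\le C\,V(m,\delta)/\delta. \tag{2.5}$$

**Proof.** Let $\Phi=\sum_i\varphi(x_i,(1,1))\ge0$. The initial holdings lie in $[1/2,3/2]^3$, so the initial value $\Phi^0$ is at most $C$ by (2.3) and (2.4). The gains $g_i=v(x_i)-v(x_i^0)$ are nonnegative, and conservation of the goods gives $3\sum_i g_i=\Phi^0-\Phi$. Hence $\Phi\le C$ and $\sum_i g_i\le C$.

The components of $x_i$ have product at least $1/8$, and their sum is $\varphi(x_i,(1,1))+3v(x_i)\le C$. This yields the box. Since $v(y)$ lies between the smallest and largest components of $y$, we get from (2.4) that

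$$|x_i-v(x_i)\mathbf 1|^2\le C\varphi(x_i,(1,1)),\qquad |v(x_i)-1|\le|x_i^0-\mathbf 1|+g_i.$$

Squaring the second inequality and summing both over $i$ finishes (a).

The two rates in (b) are $v(x_i)(\pi-p_{ij})/(3x_{i0})$ and $v(x_k)(p_{kj}-\pi)/(3x_{k0})$, so (b) follows from (a).

The bounds on $\xi$ follow from (2.2) and (a). Thresholds move at bounded speed in $t$, so $p_{kj}-p_{ij}$, which starts at $2\tau$ or more, remains at least $\tau$ while the first $c\tau$ units are transferred. Integrating (b) completes (c). Finally, (2.5) follows from (c), from $\tau\ge\delta$, and from $\sum_i g_i\le C$. ∎

From now on we use (2.4) with $y\in[1/\beta,\beta]^3$ and with $w$ in the square $W=[\beta^{-2},\beta^2]^2$, which contains all threshold vectors.

## 3 Passing a disagreement from one group to another

For a nonempty set $S$ of agents, write $x_S=\sum_{i\in S}x_i$ and $p(S)=p(x_S)$. The component $p_j(S)$ is a weighted average of the members' thresholds for good $j$. Most importantly, *trades within $S$ leave $p(S)$ exactly unchanged*. Lemma 1(a) and the Cauchy-Schwarz inequality show that at all times

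$$x_S/|S|=\mathbf 1+O(|S|^{-1/2}),\qquad p(S)=(1,1)+O(|S|^{-1/2}). \tag{3.1}$$

Call $S$ *settled* if no trade is available within it. Every member's threshold for good $j$ is then within $2\delta$ of $p_j(S)$. To *settle* $S$ is to make trades within it, in any order, until it is settled.

A *meeting* of seller $i$ and buyer $k$ in good $j$ consists of repeating that sale for as long as it is available, possibly zero times. It ends with $p_{kj}-p_{ij}<2\delta$. Both operations terminate by Lemma 1.

Selling one good raises the seller's threshold for the other good too, because it brings in money. Let $e_0,e_1,e_2$ be the coordinate vectors. The derivative of $p$ at $\mathbf 1$ sends $\frac12(e_0-e_j)$ to $d_j$, where

$$d_1=(1,\tfrac12),\qquad d_2=(\tfrac12,1).$$

Two individuals can at most bring their thresholds for a good together. Two groups can very nearly interchange them. The next lemma shows that this counterflow effect survives arbitrary prices, unequal holdings and the premium.

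**Lemma 2** (counterflow trading). *Let $K$ be a positive integer, let $\varepsilon=K^{-1/2}$, and suppose $\delta\le\varepsilon$. At some stage of a run in a standard economy, let $A$ and $B$ be disjoint settled sets of $K$ agents each. Fix $j\in\{1,2\}$ and put $g=p_j(B)-p_j(A)$. There is a sequence of meetings between $A$ and $B$ that, whatever admissible prices are used, changes $x_A$ by*

$$\Delta=\tfrac12Kg\,(e_0-e_j)+O\big(K(\varepsilon|g|+\delta)\big) \tag{3.2}$$

*and $x_B$ by $-\Delta$. It changes $p(A)$ by $g\,d_j$ and $p(B)$ by $-g\,d_j$, each up to an error $O(\varepsilon|g|+\delta)$.*

**Proof.** By symmetry we may assume $g\ge0$. Number the members of each set from 1 to $K$. For the pairs $(r,s)$ in lexicographic order, hold a meeting in good $j$ with member $r$ of $A$ as seller and member $s$ of $B$ as buyer.

Let $p^*$ be the starting value of $p_j(A)$, and let $b=g+2\delta$. All thresholds for good $j$ in $A\cup B$ start within $b$ of $p^*$. They stay there, because trades move them toward each other without crossing. By (3.1), both $p^*$ and all the prices used are $1+O(\varepsilon)$.

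Let $\eta_i$ be the largest value of $|x_{ij}-1|$ during these meetings. Each $x_{ij}$ changes monotonically, so this value is taken at the start or at the end. Applying Lemma 1(a) at those two times gives

$$\eta:=\sum_{i\in A\cup B}\eta_i=O(\sqrt K)=O(\varepsilon K).$$

Now set $z_i=x_{i0}-p^*x_{ij}=x_{ij}(p_{ij}-p^*)$. A trade preserves the sum of its two parties' values of $z$, and

$$|z_i-(p_{ij}-p^*)|\le b\,\eta_i. \tag{3.3}$$

The sum of $z_i$ over $A$ starts at 0. Let $T$ be its final value. From (3.3) we have $T\le Kb+b\eta$.

For a lower bound, let $f(r,s)$ be the probability that a fair coin shows $K+1-s$ heads before it shows $K+1-r$ tails. Thus $f(r,K+1)=1$ and $f(K+1,s)=0$ for $r,s\le K$. Conditioning on the first toss gives

$$\omega(r,s):=f(r,s+1)-f(r,s)=f(r,s)-f(r+1,s)\ge0.$$

By telescoping, every row sum and every column sum of $\omega$ is at most 1.

Give seller $r$ the weight $f(r,s)$ after that seller has completed $s-1$ meetings. Give buyer $s$ the weight $f(r,s)$ after that buyer has completed $r-1$ meetings. Consider the weighted sum of all the $z_i$. Its final value is $T$, and by (3.3) its starting value is at least

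$$g\sum_{s=1}^Kf(1,s)-4K\delta-b\eta.$$

Just before meeting $(r,s)$, its seller $i$ and buyer $k$ have equal weights. The meeting therefore changes the weighted sum by $\omega(r,s)(z_i-z_k)$, with $z_i$ and $z_k$ evaluated at its end. By (3.3), this change is at least $-\omega(r,s)(2\delta+b\eta_i+b\eta_k)$. Summing over the meetings, we obtain

$$T\ge g\sum_{s=1}^Kf(1,s)-6K\delta-2b\eta.$$

The number $Y$ of heads before the $K$th tail has mean $K$ and variance $2K$. Hence

$$\sum_{s=1}^Kf(1,s)=\mathbb E\min\{Y,K\}\ge K-\sqrt{2K}.$$

Together the bounds show that $T=Kg+O(K(\varepsilon g+\delta))$.

Let $Q$ be the total quantity sold and $M$ the total payment. Then $T=M+p^*Q$ and $M=(1+O(\varepsilon))Q$. Since $p^*\ge c$, both $M$ and $Q$ equal $T/2+O(\varepsilon T)$. As $\Delta=Me_0-Qe_j$, this proves (3.2).

By (3.1), the average holdings of either group are within $O(\varepsilon)$ of $\mathbf 1$ both before and after the meetings. On the segment between them, the derivative of $p$ differs by $O(\varepsilon)$ from its value at $\mathbf 1$. The last assertion now follows from (3.2). ∎

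## 4 Cascading down to the premium

The natural norm for differences of threshold vectors is

$$\|q\|^2=\tfrac43\,(q_1^2-q_1q_2+q_2^2).$$

Its inner product satisfies $\langle q,d_j\rangle=q_j$. In particular, $d_1$ and $d_2$ are unit vectors at an angle of $60^\circ$, and

$$q=q_jd_j+(q-q_jd_j)$$

is an orthogonal decomposition. Lemma 2 lets one group hand the first part to another group and keep the second.

We need both parts to be appreciably shorter than $q$. Each of the lines $\mathbb Rd_1$ and $d_1^\perp$ makes an angle of at least $30^\circ$ with each of $\mathbb Rd_2$ and $d_2^\perp$. So any $q\ne0$ makes an angle of at least $15^\circ$ with both lines of one of these pairs. Since $\sin15^\circ>1/4$, there is a good $j$ for which $\sigma_1=|q_j|/\|q\|$ and $\sigma_2=\|q-q_jd_j\|/\|q\|$ satisfy

$$\sigma_1^2+\sigma_2^2=1,\qquad \tfrac14\le\sigma_1,\sigma_2\le0.97. \tag{4.1}$$

This is where the second good is used.

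The construction splits disagreements until they reach a scale $\rho$. The main case is $\rho=\delta$, but larger values will be useful in Section 5.

**Lemma 3** (the cascade). *There are absolute constants $K_0,c_0,C_0,c>0$ with the following property. Let $K\ge K_0$ be an integer and let $0<\delta\le\rho\le c_0/\sqrt K$. Then there is a standard economy with at most*

$$K\big(50\log(1/\rho)+\sqrt K+4\big)$$

*agents, and a schedule that, whatever admissible prices are used, contains at least $c\,\rho^{-2+C_0/\sqrt K}$ meetings each transferring at least $c\rho$ units of a good.*

**Proof.** Put $\varepsilon=K^{-1/2}$ and $L=\lceil50\log(1/\rho)\rceil$. Take blocks $B_0,\dots,B_{\bar\ell}$ of $K$ agents each, where $\bar\ell=L+\lceil\sqrt K\rceil+1$. Write $H_\ell=B_\ell\cup\dots\cup B_{\bar\ell}$. The extra blocks ensure that

$$|H_{\ell+1}|\ge K/\varepsilon\quad\text{and}\quad H_{\ell+2}\ne\emptyset\qquad\text{for }\ell\le L. \tag{4.2}$$

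Members of $B_0$ start with $(1,\,1-\varepsilon/2,\,1)$, and all others start with $\mathbf 1$. This economy is standard and has the stated size.

*The schedule.* Let $\Lambda\ge80$ be an absolute constant, to be fixed below. We define a recursive procedure $\mathrm{Cascade}(\ell)$. It is entered when $B_\ell$ and $H_{\ell+1}$ are each settled. It makes trades only within $H_\ell$, and it leaves $H_\ell$ settled. On entry, put

$$q=p(B_\ell)-p(H_{\ell+1}),\qquad a=\|q\|,$$

and call $a$ the *amplitude* of the call.

If $a<\Lambda\rho$, the call is *terminal*. Choose $j$ to maximize $|q_j|$, and pair off the members of $B_\ell$ with those of $B_{\ell+1}$. Hold a meeting in good $j$ for each pair, with the agent of lower threshold as seller. Then settle $H_\ell$.

If $a\ge\Lambda\rho$, choose $j$ as in (4.1) and proceed as follows.

1. Apply Lemma 2 in good $j$ with $A=B_{\ell+1}$ and $B=B_\ell$.
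2. Settle $B_\ell$, and separately settle $B_{\ell+1}$.
3. Execute $\mathrm{Cascade}(\ell+1)$.
4. Execute $\mathrm{Cascade}(\ell)$.

The entry condition holds at step 3 because $H_{\ell+2}$ was settled and has not traded. It holds at step 4 because step 3 settles $H_{\ell+1}$ without touching $B_\ell$. The whole schedule is $\mathrm{Cascade}(0)$.

*The amplitudes of the two subcalls.* Consider a nonterminal call with $\ell\le L$. Since $H_{\ell+1}$ is settled on entry, the vectors $p(B_{\ell+1})$, $p(H_{\ell+1})$ and $p(H_{\ell+2})$ then agree up to $O(\delta)$. In particular, $g=q_j+O(\delta)$ in step 1. By Lemma 2, the call in step 3 is entered with the difference vector

$$q_jd_j+O(\varepsilon a+\delta).$$

Step 1 changes the total holdings of $H_{\ell+1}$ by $O(Ka)$, because $\delta\le a$. By (4.2), it changes $p(H_{\ell+1})$ by only $O(\varepsilon a)$. Steps 2 and 3 change neither $p(B_\ell)$ nor $p(H_{\ell+1})$, however many trades they contain. So the call in step 4 is entered with the difference vector

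$$q-q_jd_j+O(\varepsilon a+\delta).$$

The amplitudes $a^{(1)}$ and $a^{(2)}$ of these two calls therefore satisfy

$$|a^{(\nu)}-\sigma_\nu a|\le C_1(\varepsilon a+\rho),\qquad\nu=1,2, \tag{4.3}$$

where $C_1$ is absolute and does not depend on $\Lambda$ or $K_0$.

Now fix $\Lambda$ and $K_0\ge4$ so large that $C_1(\varepsilon+1/\Lambda)\le0.01$ for all $K\ge K_0$, and set $c_0=1/(2\Lambda)$. From (4.1) and (4.3),

$$a/5\le a^{(\nu)}\le0.98\,a. \tag{4.4}$$

The first call has $q=(\varepsilon/(2-\varepsilon),\,0)$, so its amplitude $a_0$ satisfies $\Lambda\rho\le\varepsilon/2\le a_0\le1$. By induction on the depth, a call at depth $t$ has

$$\ell\le t,\qquad \rho\le\Lambda\rho/5\le a\le0.98^t,$$

and hence $t\le L$. Thus (4.2) is available in every call, and the calls form a finite binary tree.

*The yield of a terminal call.* We have $\|q\|\le2\max_j|q_j|$, so the good chosen in a terminal call has $|q_j|\ge\Lambda\rho/10\ge8\rho$. Each of the $K$ pairs starts with a threshold difference of at least $8\rho-4\delta\ge4\rho$, and ends with one below $2\delta\le2\rho$. Thresholds move at bounded speed, so each of these $K$ meetings transfers at least $c\rho$ units.

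*The number of terminal calls.* Give the first call mass 1. Divide the mass of each nonterminal call between its two subcalls in the proportions $\sigma_1^2$ and $\sigma_2^2$. The masses of the terminal calls then sum to 1.

Consider a terminal call of mass $\lambda$, reached through the amplitudes $a_0,\dots,a_t$. If $\sigma$ is the factor belonging to step $k$ of this path, then (4.3) and $\sigma\ge1/4$ give

$$a_{k+1}\ge\sigma a_k\big(1-4C_1(\varepsilon+\rho/a_k)\big)\ge\sigma a_k\exp\big(-8C_1(\varepsilon+\rho/a_k)\big).$$

Since $a_{t-1}\ge\Lambda\rho$, (4.4) implies $\sum_{k<t}\rho/a_k\le50/\Lambda$. Multiplying along the path, we get

$$\Lambda\rho>a_t\ge\tfrac12\,\varepsilon\sqrt\lambda\,\exp(-8C_1\varepsilon L-4).$$

Hence $\lambda\le CK\rho^{\,2-800C_1\varepsilon}$. There are therefore at least $cK^{-1}\rho^{-2+800C_1\varepsilon}$ terminal calls. Each supplies $K$ meetings of the required size, so the lemma holds with $C_0=800C_1$. ∎

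The main result follows by choosing the block size.

**Theorem 1** (the quadratic count is attained by few agents). *There are absolute constants $c,C,\delta_0>0$ for which the following hold.*

*(a) For every $\delta\le\delta_0$ there are a standard economy with at most $C\log^3(1/\delta)$ agents and a schedule that produces at least $c\,\delta^{-2}$ trades at premium $\delta$, whatever admissible prices are used.*

*(b) For every $\alpha\in(0,1)$ and every $\delta$ sufficiently small in terms of $\alpha$, the same is true with at most $C\alpha^{-2}\log(1/\delta)$ agents and at least $c\,\delta^{-2+\alpha}$ trades.*

**Proof.** Use Lemma 3 with $\rho=\delta$. Each meeting counted there contains at least one trade. For (a), take $K=\lceil\log^2(1/\delta)\rceil$, so that $\delta^{C_0/\sqrt K}\ge e^{-C_0}$. For (b), take $K=\lceil\max\{K_0,\,C_0^2/\alpha^2\}\rceil$. In both cases the hypotheses of the lemma and the stated bound on the number of agents hold for small $\delta$. ∎

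By (2.5), no standard economy of any size admits more than $C\delta^{-2}$ trades. Part (a) is thus exact up to an absolute factor. It covers each of the pricing conventions proposed in [5]: accepting the seller's price, accepting the buyer's price, and averaging the two.

## 5 What long runs require

The next result shows that fewer agents cannot do the job. For fixed $m$, the projection theorem of [10] leads one to expect bounded turnover. What matters here is how the bound depends on $m$. As in [10], we consider all the subsystems in which the activity might be concentrated. We weight them so that each additional agent costs only a constant factor.

**Theorem 2** (turnover is at most exponential). *There is an absolute constant $C$ such that standard economies satisfy $V(m,\delta)\le C^m$ and $N(m,\delta)\le C^m/\delta$ for all $m\ge2$ and $\delta>0$.*

**Proof.** By (2.5) it suffices to bound the turnover.

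A *pattern* $P=(P_1,P_2)$ is a pair of partitions of the agents. Price vectors $w_1,\dots,w_m\in W$ *fit* $P$ if, for each good $j$, the component $w_{ij}$ is constant on each class of $P_j$. Define

$$R_P=\min\Big\{\Big(\sum_i\varphi(x_i,w_i)\Big)^{1/2}\ \Big|\ w_1,\dots,w_m\text{ fit }P\Big\}.$$

Taking every $w_i=(1,1)$ shows that $R_P\le\sqrt\Phi\le C$. For the pattern consisting of singletons, $R_P=0$.

Fix a sale of good $j$ by $i$ to $k$, and regard everything as a function of the quantity $t\in[0,\xi)$ transferred so far. Let $\gamma=p_{kj}-p_{ij}>0$, and let $D^+$ denote the upper right derivative in $t$. Say that $P$ *links* the trade if $i$ and $k$ lie in the same class of $P_j$. We need three facts.

First, only two agents move. By (2.4), every $R_P$ is Lipschitz in $t$ with an absolute constant $C_2$.

Second, if $P$ links the trade, then $R_P>0$ and

$$D^+R_P\le-c_2\gamma/R_P \tag{5.1}$$

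with $c_2$ absolute. Indeed, $R_P=0$ would force $\gamma=0$ by (2.4). To get (5.1), hold the minimizing prices fixed. The sum of the linear terms in $\sum_l\varphi(x_l,w_l)$ is constant during the trade, because $w_{ij}=w_{kj}$. The remaining terms decrease at a total rate of at least $c\gamma$, by Lemma 1(b).

Third, suppose $P$ does not link the trade. Let $P^+$ be obtained by merging the classes of $i$ and $k$ in $P_j$, and let $\nu$ be the size of the smaller of those classes. Then

$$R_{P^+}\le C_3\sqrt\nu\,(R_P+\gamma) \tag{5.2}$$

with $C_3$ absolute. To see this, note from (2.4) that minimizing prices for $P$ satisfy $|w_{ij}-w_{kj}|\le\gamma+CR_P$. Give the smaller class the other class's price for good $j$. The Lipschitz property in (2.4) and the triangle inequality yield (5.2).

Let $J\ge2$ be an integer to be chosen. Define the *height* of a pattern by

$$h(P)=\sum_S\big(J(|S|-1)-\lfloor\log_2|S|\rfloor\big),$$

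where $S$ ranges over the classes of both partitions. Heights are nonnegative integers, and their maximum $\bar h$ is at most $2Jm$. The merger above raises the height by at least $J-1+\lfloor\log_2\nu\rfloor\ge1$, and so multiplies $2^h$ by at least $2^{J-2}\nu$. With $\theta=2^{2-J}C_3$, (5.2) gives

$$2^{-h(P^+)}R_{P^+}\le\theta\,2^{-h(P)}(R_P+\gamma). \tag{5.3}$$

Choose the absolute constant $J$ so that $\theta\le1/2$ and $c_2/(2\theta)\ge2C_2+1$. Put

$$s_r=\min_{h(P)\ge r}2^{-h(P)}R_P,\qquad\Psi=\sum_{r=0}^{\bar h}4^rs_r.$$

The function $\Psi$ depends only on the holdings, and $0\le\Psi\le C\,2^{2Jm+1}$. Each $s_r$ is Lipschitz in $t$ with constant $C_22^{-r}$. We will show that $D^+\Psi\le-1$. Every trade then lowers $\Psi$ by at least its quantity, which proves the theorem.

At a given $t$, call $P$ *active* if $2^{-h(P)}R_P=s_{h(P)}$. Any pattern attaining one of the minima $s_r$ is active. The pattern of singletons is active and does not link the trade. Among active patterns that do not link the trade, take one of greatest height. Call it $P$, and put $r=h(P)$. Since $h(P^+)\ge r+1$, (5.3) gives

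$$2^{-r}R_P=s_r\le s_{r+1}\le\theta\,2^{-r}(R_P+\gamma).$$

Thus $R_P\le\gamma$ and $s_{r+1}\le2\theta\,2^{-r}\gamma$.

For $n>r$, any pattern attaining $s_n$ links the trade, by the choice of $P$. So $D^+s_n\le0$ by (5.1). One of these terms decreases rapidly. Let $P'$ attain $s_{r+1}$, and take $n=h(P')$. Then $s_n=s_{r+1}=2^{-n}R_{P'}$, and (5.1) gives

$$4^nD^+s_n\le-\frac{2^nc_2\gamma}{R_{P'}}=-\frac{c_2\gamma}{s_{r+1}}\le-\frac{c_2}{2\theta}\,2^r.$$

The terms with indices $0,\dots,r$ contribute at most $2C_22^r$ to $D^+\Psi$. Altogether, $D^+\Psi\le-2^r\le-1$. ∎

The upper and lower bounds now combine into one statement covering both parameters.

**Theorem 3** (order of growth in agents and premium). *Let $\mu=\min\{m,\log(1/\delta)\}$. There are absolute constants $c,C,\mu_0>0$ such that, whenever $\mu\ge\mu_0$, the worst cases over standard economies satisfy*

$$e^{c\mu}\le V(m,\delta)\le e^{C\mu},\qquad \frac{e^{c\mu}}{\delta}\le N(m,\delta)\le\frac{e^{C\mu}}{\delta}.$$

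**Proof.** The upper bounds follow from (2.5) and Theorem 2.

For the lower bounds, fix an integer $K\ge\max\{K_0,4C_0^2\}$ and put $\rho=e^{-\mu/(100K)}\ge\delta$. If $\mu_0$ is large, Lemma 3 applies and uses at most $m$ agents. Add idle agents holding $\mathbf 1$ to bring the number to $m$. The turnover is at least $c\rho^{-1/2}$ under any admissible prices.

Now let every trade take place at the seller's price $\pi=p_{ij}+\delta$. Its margin is $\delta$, so its quantity is at most $C\delta$ by Lemma 1(c). The run then has at least $c\rho^{-1/2}/\delta$ trades. For large $\mu_0$, the constant factors can be absorbed into the exponents. ∎

In particular, for fixed $\alpha>0$ and small $\delta$, a run of $\delta^{-1-\alpha}$ trades in a standard economy requires $m\ge c\alpha\log(1/\delta)$. The number of agents in Theorem 1(b) has the right order in $\delta$.

**The role of the second good.** The rule (2.1)–(2.2) for good 1 does not involve the holdings of good 2. Closing the market for good 2 therefore produces exactly the Cobb-Douglas economy with money and one good.

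**Theorem 4** (polynomial turnover with one good). *In a standard economy, a run in which only good 1 is traded has turnover at most $Cm^{3/2}$ and at most $Cm^{3/2}/\delta$ trades.*

**Proof.** Let $\hat x_i=(x_{i0},x_{i1})$. We use the familiar Gini-type measure of dispersion

$$Z=\sum_{i<k}|\det(\hat x_i,\hat x_k)|.$$

Initially $Z\le Cm\sum_i|x_i^0-\mathbf 1|\le Cm^{3/2}$.

Suppose $i$ sells to $k$. Their new thresholds lie between the old ones, so both new vectors lie in the cone generated by the independent vectors $\hat x_i$ and $\hat x_k$. Their sum is conserved. Hence there are $\lambda,\lambda'\in[0,1]$ with

$$\hat x_i'=\lambda\hat x_i+\lambda'\hat x_k,\qquad\hat x_k'=(1-\lambda)\hat x_i+(1-\lambda')\hat x_k.$$

For any third agent $l$, the triangle inequality shows that $|\det(\hat x_i,\hat x_l)|+|\det(\hat x_k,\hat x_l)|$ does not increase. The term belonging to the pair itself is $x_{k0}x_{i1}-x_{i0}x_{k1}$. It stays nonnegative and decreases by

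$$\xi\,(x_{i0}+x_{k0}+\pi x_{i1}+\pi x_{k1})\ge c\,\xi.$$

This bounds the turnover. The bound on the number of trades follows from $\xi\ge c\delta$. ∎

With one good, therefore, a constant multiple of $\delta^{-2}$ trades requires at least a constant multiple of $\delta^{-2/3}$ agents. With two goods, $O(\log^3(1/\delta))$ agents suffice.

**Preventing long runs.** Algorithm 1 of [5] lowers its premiums geometrically and inspects possible trades in random order. The convergence theorem there requires neither the geometric rate nor the randomness. Each of them protects against the behavior in Theorem 1.

**Theorem 5** (two safeguards). *Consider a standard economy with $m$ agents, and let $\delta\le1/2$.*

*(a) Suppose $\delta$ is a power of $1/2$, and the economy is settled successively at the premiums $1,\frac12,\frac14,\dots,\delta$. Then at most $Cm\log(1/\delta)$ trades occur, in any order and at any admissible prices.*

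*(b) Suppose instead that the premium is fixed at $\delta$ and each price is the average of the two thresholds. Suppose also that at each step, conditionally on the past, every available triple is selected with probability at least $1/(2m^2)$. Then the expected number of trades is at most $Cm^3\log(1/\delta)$.*

**Proof.** Let $\bar p=p(\{1,\dots,m\})$, which never changes, and let $E=\sum_i\varphi(x_i,\bar p)$. Let $\Gamma$ be the largest difference between two agents' thresholds for the same good. From (2.4), (3.1) and Lemma 1(a),

$$c\,\Gamma^2\le E\le Cm\Gamma^2,\qquad E\le C.$$

The linear terms in $E$ have a constant sum. So by Lemma 1(c), a trade with margin $\tau$ lowers $E$ by at least $c\tau^2$.

In (a), the first stage has at most $C$ trades. A later stage with premium $\delta'$ starts with $\Gamma<4\delta'$, and therefore has at most $Cm$ trades.

In (b), as long as any trade is available, so is one with threshold difference $\Gamma$, and its margin is $\Gamma/2$. Let $E_t$ be the value of $E$ after $t$ trades if a trade is still available, and let $E_t=0$ otherwise. Then $\mathbb E\,E_{t+1}\le(1-c/m^3)\,\mathbb E\,E_t$. While a trade is available, $E\ge c\delta^2$. The probability of more than $t$ trades is thus at most $\min\{1,\,C\delta^{-2}(1-c/m^3)^t\}$. Summing over $t$ gives the claim. ∎

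**Concluding comments on the scope of the bounds.** Lowering the premium in stages does more than secure exact convergence. The economies of Theorem 1(a) can take order $\delta^{-2}$ trades when the premium is $\delta$ from the outset. They take only $O(\log^4(1/\delta))$ trades, in every order, when it is brought down to $\delta$ by halving.

The lower bounds concern the worst order of trading, and Theorem 5(b) shows that some such restriction is unavoidable. The upper bounds have been proved only for standard economies. Within that class, one quantitative question remains: the least number of agents that can make a fixed multiple of $\delta^{-2}$ trades lies between constant multiples of $\log(1/\delta)$ and $\log^3(1/\delta)$, and we have not determined its order.
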